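# Near-Neighbor Search with Sign-Full Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-full random projections (Li, 2018) store the signs of $k$ Gaussian projections of each data vector and leave the projections of the query unquantized. We ask how fast such a database can be *searched* once the original vectors are gone. Among $N$ unit vectors in $\mathbb R^D$, one has cosine similarity at least $\rho$ with the query. We must return one with similarity at least $\rho_0$, where $0<\rho_0<\rho<1$ are constants. Let
$$r_*=\min\left\{\frac{\rho-\rho_0}{1-\rho_0},\ \sqrt{\frac2\pi\sin^{-1}(\rho^2)}\right\}.$$

For any data and query fixed before the projections are drawn, we build an index from $O(\log N)$ signs per vector with query time $O(N^{\alpha+\epsilon})$ and space $O(N^{1+\sigma+\epsilon})$ whenever $\sqrt\alpha+r_*\sqrt\sigma\ge\sqrt{1-r_*^2}$. Preprocessing time is not counted. When $k^2$ and $\log N$ are $o(D)$, we prove that this condition is necessary in the list-of-points model. Its endpoint $\alpha=0$ is also necessary for every data structure that probes one cell of $N^{o(1)}$ bits. The lower bounds rest on the exact hypercontractivity region of a sign-full sample.

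The first term in $r_*$ gives the best known trade-off for *unquantized* data, so for a whole range of similarities, discarding the data costs nothing in the exponents. At $\rho=0.9$, $\rho_0=0.6$ and $\alpha=\sigma$, the best general Hamming index applied to the signs has exponent $0.321$. Ours has the full-data exponent $1/7$, while a list-of-points index with a 1-bit query cannot go below $0.167$.

## 1 Introduction

Let $u_1,\dots,u_N\in\mathbb R^D$ be unit data vectors and let $v$ be a unit query. Draw a $k\times D$ matrix $G$ with iid $N(0,1)$ entries, and put
$$s_i=\mathrm{sgn}(Gu_i)\in\{\pm1\}^k,\qquad y=Gv\in\mathbb R^k .$$
Only the codes $s_i$ are kept. Li (2018) showed that using $y$ in place of $\mathrm{sgn}(y)$ reduces the variance of similarity estimates, by a factor of about $2.4$ at high similarity for his recommended estimator. His main application is near-neighbor search, which he carries out by scoring every code. We study how much $y$ can help when the search must take sublinear time.

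Fix $0<\rho_0<\rho<1$. In the **$(\rho,\rho_0)$ search problem** we are promised that $\langle u_i,v\rangle\ge\rho$ for some $i$, and we must return an $i'$ with $\langle u_{i'},v\rangle\ge\rho_0$. The corresponding approximation factor for Euclidean distance is $c=\sqrt{(1-\rho_0)/(1-\rho)}$. We write query time as $N^\alpha$ and space as $N^{1+\sigma}$. The trade-offs below all have the form
$$\sqrt\alpha+r\sqrt\sigma\ \ge\ \sqrt{1-r^2},\tag{1}$$
and a larger $r$ is better. The *balanced exponent* is $\alpha=\sigma=(1-r)/(1+r)$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 1.1 Search Based on Full Information

When the data vectors are available, Andoni et al. (2017) achieve (1) with
$$r_{ff}=1-\frac1{c^2}=\frac{\rho-\rho_0}{1-\rho_0}.$$
They also show that this is optimal in their list-of-points model. The balanced exponent $1/(2c^2-1)$ is due to Andoni and Razenshteyn (2015). These indexes remove dense clusters, recenter them, and apply spherical cap filters (Becker et al., 2016; see also Christiani, 2017). They repeatedly take fresh projections of the data, which is impossible once the data have been discarded.

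### 1.2 Search Based on Sign-Sign Random Projections

Put $\theta=\cos^{-1}\rho$ and $\theta_0=\cos^{-1}\rho_0$. The signs of two projections at similarity $\rho$ have correlation (Charikar, 2002)
$$r_{ss}(\rho)=\frac2\pi\sin^{-1}\rho=1-\frac{2\theta}\pi .$$
One can therefore search the codes as points of Hamming space, with approximation factor $\theta_0/\theta$. The Hamming index of Andoni et al. (2017) then achieves (1) with $r_H=1-\theta/\theta_0$. For small angles its balanced exponent is about $1/(2c-1)$, well above $1/(2c^2-1)$.

### 1.3 Earlier Uses of an Unquantized Query

Asymmetric estimators for sign codes go back at least to Dong et al. (2008), and are now common in vector databases (Gao and Long, 2024). The closest earlier *index* we know of is that of Panigrahy (2006), who probes a table of hyperplane codes using the real-valued query. With near-linear space on a random instance, its query exponent is about $1.47/c$ for large $c$. Dubiner (2010) and Ahle and Knudsen (2020) study bucketing for other product distributions through variational formulas and hypercontractivity.

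We show that the sign-full trade-off is governed by
$$r_*=\min\{r_{ff},\,r_{sf}(\rho)\},\qquad r_{sf}(\rho)=\sqrt{\frac2\pi\sin^{-1}(\rho^2)}.$$
Section 2 proves lower bounds in two restricted models, and Section 3 gives an index that meets them on worst-case data. As in Andoni et al. (2017), the index is data-dependent, and the lower bounds do not cover all data structures.

## 2 Lower Bounds for Sign-Full Search

We begin with a single projection. For standard normals $x,y$ with correlation $\rho$, define
$$\Lambda_\rho(y)=E(\mathrm{sgn}(x)\mid y)=2\Phi\Big(\frac{\rho y}{\sqrt{1-\rho^2}}\Big)-1 .$$
Let $x'$ be a standard normal with correlation $\gamma$ to $y$, conditionally independent of $x$ given $y$. Then $x$ and $x'$ have correlation $\rho\gamma$, so
$$E\big(\mathrm{sgn}(x')\Lambda_\rho(y)\big)=\frac2\pi\sin^{-1}(\rho\gamma),\qquad E\Lambda_\rho(y)^2=r_{sf}(\rho)^2.\tag{2}$$
Thus $r_{sf}$ is the largest correlation between $\mathrm{sgn}(x)$ and a function of $y$. In particular $r_{sf}>r_{ss}$. By comparison, for a fixed query, Li's four closed-form estimators are all increasing functions of $\langle s_i,y\rangle$, and $y$ itself has correlation only $\sqrt{2/\pi}\,\rho$ with $\mathrm{sgn}(x)$.

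An index works with rare events, which correlation alone does not control. The query knows which signs are reliable, and might exploit this far out in the tails. Our first theorem shows that it cannot.

**Theorem 1.** *Let $(x_j,y_j)$, $j\le k$, be iid pairs of standard normals with correlation $\rho\in(0,1)$, and let $p,p'>1$. The inequality*
$$E\big[F(\mathrm{sgn}(x))H(y)\big]\le\|F(\mathrm{sgn}(x))\|_p\,\|H(y)\|_{p'}$$
*holds for all nonnegative $F,H$ if and only if $(p-1)(p'-1)\ge r_{sf}(\rho)^2$.*

**Proof:** See Appendix A. □

The same statement is classical for Gaussian pairs (Nelson, 1973) and for pairs of uniform signs (Bonami, 1970), with their correlation in place of $r_{sf}$. It does not hold for every noisy observation of a uniform sign. For example, it fails for erasures of probability above $1/2$ (Nair and Wang, 2016).

We apply Theorem 1 to **planted instances** with fixed parameters $\lambda\in[0,1)$ and $t\in(0,1)$. Take $\xi_1,\dots,\xi_N,\xi'$ iid $N(0,I_D)$, a uniform index $I$, and $\zeta=t\xi_I+\sqrt{1-t^2}\,\xi'$. For a fixed unit vector $e$, set
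$$u_i\propto\sqrt{\lambda D}\,e+\sqrt{1-\lambda}\,\xi_i,\qquad v\propto\sqrt{\lambda D}\,e+\sqrt{1-\lambda}\,\zeta .$$
For the rest of this section we assume
$$N\to\infty,\qquad k^2=o(D),\qquad \log N=o(D).\tag{3}$$
Some limit on $k$ is needed, since for $k\gg D$ the signs and $G$ nearly determine the data.

Call the instance *admissible* if $\lambda<\rho_0$ and $\lambda+(1-\lambda)t>\rho$. By Gaussian concentration, with probability tending to one an admissible instance satisfies the promise and has $I$ as its only correct answer. We let the index know $G$, $e$, $\lambda$ and $t$, and we let the query algorithm see all of $\zeta$.

**Lemma 1.** *Assume (3). Let $r=t$ if $\lambda>0$, and $r=r_{sf}(t)$ if $\lambda=0$. There is an event $\Omega$ with $\Pr(\Omega)\to1$ such that*
$$\Pr(s_I\in A,\ \zeta\in B,\ \Omega\mid G)\le8\Pr(s_I\in A\mid G)^{1/p}\Pr(\zeta\in B\mid G)^{1/p'}$$
*for all $A\subseteq\{\pm1\}^k$, all Borel $B\subseteq\mathbb R^D$, and all $p,p'>1$ with $(p-1)(p'-1)=r^2$. If $\lambda=0$ and membership in $B$ depends only on $\mathrm{sgn}(y)$, one may take $r=r_{ss}(t)$.*

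**Proof:** See Appendix B. □

A **list-of-points index** on the signs consists of sets $A_l\subseteq\{\pm1\}^k$ and $B_l\subseteq\mathbb R^D$. They may be random and may depend on $G$, but not on the data or the query. List $l$ holds every $i$ with $s_i\in A_l$, and the query reads every list with $\zeta\in B_l$. Space is the total length of the lists. Time is the number of lists read plus their total length. The search succeeds if it reads $I$.

**Theorem 2.** *Assume (3). Suppose that for every admissible instance some list-of-points index on the signs succeeds with probability at least $1/2$, using expected time at most $N^{\alpha+o(1)}$ and expected space at most $N^{1+\sigma+o(1)}$, where $\alpha,\sigma\ge0$. Then (1) holds with $r=r_*$. If the lists read depend only on $\mathrm{sgn}(y)$, it holds with $r=\min\{r_{ff},r_{ss}(\rho)\}$.*

**Proof:** See Appendix C. □

The theorem allows $k/\log N\to\infty$. In that regime the codes give all similarities with vanishing error, and the bound on the search exponents still holds.

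At $\alpha=0$, inequality (1) requires space $N^{1/r^2}$. This endpoint also holds when the table is an arbitrary function of the stored codes.

**Theorem 3.** *Assume (3). For each $\epsilon>0$ there is an admissible instance with the following property. Let a table of at most $N^{1/r_*^2-\epsilon}$ cells, each of $N^{o(1)}$ bits, be computed in any way from $G$ and $s_1,\dots,s_N$. Then a randomized query algorithm that reads one cell outputs $I$ with probability tending to zero.*

**Proof:** See Appendix D. □

The passage from hypercontractivity to Theorems 2 and 3 follows Andoni et al. (2017) and Panigrahy et al. (2010). We include short proofs.

## 3 An Index for Sign-Full Search

We count real arithmetic, including evaluations of standard functions such as $\Phi$ and $\Phi^{-1}$, at unit cost. We do not charge for preprocessing or for computing $y$.

**Theorem 4.** *Fix $0<\rho_0<\rho<1$, $\epsilon>0$, and $\alpha,\sigma\ge0$ satisfying (1) with $r=r_*$. For some $k=O(\log N)$ there is a randomized index, computed from $s_1,\dots,s_N$ alone, that occupies $O(N^{1+\sigma+\epsilon})$ words. For any data and query fixed independently of $G$ and of the index's randomness, it solves the $(\rho,\rho_0)$ search problem from $y$ in time $O(N^{\alpha+\epsilon})$, with probability at least $0.9$. The constants do not depend on $D$.*

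**Proof:** See Appendix G. The construction occupies the rest of this section. □

The idea is that the stored hyperplanes already contain the cap filters we need. Suppose a set of points has the form $u_i=ae+bu_i^\perp$, with $a>0$ and nearly orthogonal unit vectors $u_i^\perp$. Their projections are $aW+bZ_i$, so the stored sign records whether $Z_i>-aW/b$. A constant fraction of hyperplanes have $-aW/b$ near any prescribed large constant. Each of these is a small cap on the *recentered* sphere, and it can be recognized because few points of the set lie on its positive side. When $a$ is close to zero this fails, and we use the correlation (2) instead.

The alternation of clustering and filtering comes from Andoni and Razenshteyn (2015) and Andoni et al. (2017). Branching on rare coordinates is related to the set-similarity filters of Christiani and Pagh (2017).

### 3.1 Parameters and Estimated Geometry

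Write $r=r_*$. Decrease $\alpha$ and $\sigma$ until (1) is an equality, and put $\beta=r+\sqrt{\sigma(1-r^2)}$. Direct substitution gives
$$\frac{1-2r\beta+\beta^2}{1-r^2}=1+\sigma=\beta^2+\alpha.\tag{4}$$
For a large constant $\tau$ and standard normals $Z_1,Z_2$ with correlation $r$, set
$$p_d=2\bar\Phi(\tau),\quad p_q=2\bar\Phi(\beta\tau),\quad p_1=\tfrac12\Pr(Z_1\ge\tau+1,\,Z_2\ge\beta\tau),$$
$$T=\lceil2/p_1\rceil,\qquad \lambda_0=p_1p_d^2/8 .$$
After $\tau$ we choose a large constant integer $m\ge4$. Put $k=\lceil m^3\ln(N+1)\rceil$ and $\eta=4\pi/m$.

Let $\mathcal E$ be the event that, for all $0\le l\le m$, all indices $i_1,\dots,i_l$, and all $x\in(-\infty,\infty]$, the frequency
$$\tfrac1k\,\#\{j:\ s_{i_1j}=\dots=s_{i_lj}=1,\ y_j\le x\}$$
is within $1/m$ of its expectation.

An empirical distribution function of $k$ iid samples has uniform error above $\delta$ with probability at most $2e^{-2k\delta^2}$ (Massart, 1990). Apply this to the variable that equals $\tan^{-1}y_j$ when the chosen signs are all $1$, and equals $2$ otherwise. A union bound over at most $(N+1)^m$ tuples gives $\Pr(\mathcal E^c)\le2(N+1)^{-m}$.

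We estimate a similarity by $-\cos(2\pi f)$, where $f$ is the fraction of projections on which both vectors are positive. On $\mathcal E$, every data–data and data–query estimate is accurate to within $\eta$.

The index chooses unit vectors $\tilde u_i\in\mathbb R^N$ whose inner products are within $\eta$ of the data–data estimates, and gives up if there are none. On $\mathcal E$ such vectors exist, and their inner products are within $2\eta$ of the true ones.

### 3.2 Clusters and Flat Sets

For a nonempty set of indices $P$, let $h(P)\in[0,1]$ be the least squared norm of a point in the convex hull of $\{\tilde u_i:i\in P\}$. Passing to a subset cannot decrease $h$. Call a nonempty set $R$ **flat at level** $\lambda\in[0,1]$ if
$$\frac1{|R|}\sum_{i'\in R}\big(\langle\tilde u_i,\tilde u_{i'}\rangle-\lambda\big)^2\le\frac{20}m\qquad\text{for every }i\in R.$$

**Lemma 2.** *Every nonempty $P$ can be partitioned into at most $m\ln N+2$ clusters $Q$ with $h(Q)\ge h(P)+1/m^2$, and a remainder that is empty or flat.*

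**Proof:** See Appendix E. □

For a flat set $R$, choose $m$ **representatives** in $R$, allowing repetition, such that the mean of their vectors $\tilde u_i$ is within $1/\sqrt m$ of the mean over $R$. They exist because a random sample has expected squared error at most $1/m$. Let $\hat\mu$ be the average estimated similarity between the query and the representatives.

### 3.3 Two Filters

A filter for a flat set $R$ consists of a random subset $A\subseteq R$ and a test for the query.

**Gaussian filter, used when $\lambda\le\lambda_0$.** Draw $z\sim N(0,I_k)$. Let $A=\{i\in R:\langle z,s_i\rangle\ge\tau\sqrt k\}$, and replace $A$ by $\emptyset$ if $|A|>p_d|R|$. With $\Lambda_\rho$ applied to each coordinate, the query passes if
$$\langle z,\Lambda_\rho(y)\rangle\ge\beta\tau\|\Lambda_\rho(y)\| .$$

**Rare-sign filter, used when $\lambda>\lambda_0$.** Let $f_j$ be the fraction of $i\in R$ with $s_{ij}=1$. Call $j$ *rare* if $\bar\Phi(\tau+1)\le f_j\le\bar\Phi(\tau)$. Draw a uniform rare $j$ and let $A=\{i\in R:s_{ij}=1\}$.

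Put $a=\sqrt\lambda$ and $b=\sqrt{1-\lambda}$. Let $a'$ be $\hat\mu/a$ clipped to $[-1,1]$, and let $b'=\sqrt{1-a'^2}$. The query passes if
$$bb'\ge\frac{\rho-\rho_0}2\qquad\text{and}\qquad y_j-\frac{a'b}{a}\,\Phi^{-1}(f_j)\ge b'\beta\tau.\tag{5}$$
If no $j$ is rare, then $A=\emptyset$ and the query fails the test.

**Lemma 3.** *Let $m$ be large enough in terms of $\rho,\rho_0,\beta,\tau$. On $\mathcal E$, the following hold for every flat set $R$, with probabilities taken over the filter alone.*

*(a) $|A|\le p_d|R|$ always.*

*(b) The query passes with probability at most $p_q$.*

*(c) Suppose $i_*\in R$, $\langle u_{i_*},v\rangle\ge\rho$ and $\hat\mu\le\rho_0+\eta$. Then with probability at least $p_1$, the query passes and $i_*\in A$.*

**Proof:** See Appendix F. □

### 3.4 The Search Tree

The root corresponds to $\{1,\dots,N\}$. At a node with set $P$, apply Lemma 2 and make each cluster a child. If the remainder $R$ is nonempty, store its level, its representatives, and the query tests of $T$ fresh independent filters. Each nonempty filter set $A$ also becomes a child.

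At a node, the query first checks the representatives. If one has estimated similarity at least $\rho_0+\eta$, the query returns it. Otherwise it visits every cluster child, and every filter child whose test it passes.

## 4 A Numerical Comparison

Theorem 4 improves on the Hamming index for all $0<\rho_0<\rho<1$. First, $r_{sf}>r_{ss}>r_H$, because $\theta_0<\pi/2$. Second, $r_{ff}>r_H$, because $(1-\cos\theta)/\theta$ increases on $(0,\pi/2)$. Table 1 evaluates the formulas.

**Table 1.** Balanced exponents, rounded. Lower is better.

| $\rho$ | $\rho_0$ | Hamming index | Sign-sign lower bound (Theorem 2) | Sign-full (Theorems 2, 4) | Full data |
|---|---|---|---|---|---|
| 0.5 | 0.1 | 0.553 | 0.500 | 0.427 | 0.385 |
| 0.9 | 0.1 | 0.181 | 0.168 | 0.127 | 0.059 |
| 0.9 | 0.6 | 0.321 | 0.168 | 0.143 | 0.143 |
| 0.99 | 0.5 | 0.072 | 0.047 | 0.034 | 0.010 |
| 0.99 | 0.96 | 0.332 | 0.143 | 0.143 | 0.143 |

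There are two regimes. If $c^2\le1/(1-r_{sf})$, the sign-full curve coincides with the full-data curve. As $\rho\to1$, this threshold is asymptotic to $\pi/(\sqrt2\,\theta)$, so it eventually covers every fixed approximation factor.

Above the threshold, accepting worse answers no longer improves the curve. Near-linear space then gives the query exponent
$$\alpha=\frac2\pi\cos^{-1}(\rho^2).$$
As $\rho_0\to0$ and $c\to\infty$, this is asymptotic to $4/(\pi c)\approx1.27/c$, which improves on Panigrahy's $1.47/c$. The sign-sign lower bound in the same limit is $4\sqrt2/(\pi c)$.

## 5 Conclusion

With an unquantized query, stored signs can be searched along the trade-off (1) with $r=\min\{r_{ff},r_{sf}\}$. Under (3), no list-of-points index does better. The loss relative to full data comes from data with no common direction. Inside a cluster, the rare signs recover the Euclidean exponents.

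The result concerns exponents. The constant in $k=O(\log N)$ is very large and is not made explicit, so we make no practical claim for the index. We leave open whether the sign-sign lower bound is attained, and what the trade-off is when $k$ is comparable to $D$.

## Appendix A. Proof of Theorem 1

Write $S=\mathrm{sgn}(x_1)$, $\Lambda=\Lambda_\rho(y_1)$, $\omega=E\Lambda^2=r_{sf}^2$, and $q=p'/(p'-1)$. By duality, the inequality in the theorem is equivalent to $\|E(F\mid y)\|_q\le\|F\|_p$. For $F=1+\varepsilon S$ it reads
$$\|1+\varepsilon\Lambda\|_q\le\|1+\varepsilon S\|_p.\tag{6}$$
Expanding to second order at $\varepsilon=0$ shows that $(q-1)\omega\le p-1$ is necessary. This is the stated condition.

For sufficiency, monotonicity of norms lets us assume $p-1=\omega(q-1)$. Then $p<q$, so Minkowski's integral inequality reduces the claim to $k=1$, by the usual tensorization (Beckner, 1975). Since $\Lambda$ is symmetric, it remains to prove (6) for $0<\varepsilon<1$.

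**Step 1: reduction to one inequality.** We show that (6) follows from
$$\frac{E\,\Lambda\sinh(t\Lambda)}{E\cosh(t\Lambda)}\le\tanh(\omega t)\qquad(t>0).\tag{7}$$
Put $n=q-1$ and $t=n\tanh^{-1}\varepsilon$. Then
$$\frac{d}{d\varepsilon}\ln\|1+\varepsilon\Lambda\|_q=\frac{\mu}{1+\varepsilon\mu},\qquad \mu=\frac{E\,\Lambda(1+\varepsilon\Lambda)^n}{E(1+\varepsilon\Lambda)^n}.$$
The same formula holds for $\|1+\varepsilon S\|_p$, with $\tanh(\omega t)$ in place of $\mu$. Both norms equal $1$ at $\varepsilon=0$, so it suffices to show $\mu\le\tanh(\omega t)$.

For $x\in[0,1]$, let
$$w(x)=(1+\varepsilon x)^n+(1-\varepsilon x)^n,\qquad U(x)=\frac{(1+\varepsilon x)^n-(1-\varepsilon x)^n}{w(x)} .$$
Convexity of $\tanh^{-1}$ gives $U(x)=\tanh(n\tanh^{-1}(\varepsilon x))\le\tanh(tx)$. Also,
$$\frac{w'(x)}{w(x)}=n\varepsilon\,\frac{(1+\varepsilon x)^{n-1}-(1-\varepsilon x)^{n-1}}{w(x)}\le n\varepsilon\,U(x)\le t\tanh(tx).$$
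Hence $w(x)/\cosh(tx)$ is nonincreasing, while $x\tanh(tx)$ is increasing. These two functions are negatively correlated under every law, in particular under the law of $X=|\Lambda|$ reweighted by $\cosh(tX)$. Therefore
$$\mu=\frac{E[XU(X)w(X)]}{Ew(X)}\le\frac{E[X\tanh(tX)w(X)]}{Ew(X)}\le\frac{E[X\sinh(tX)]}{E\cosh(tX)},$$
and (7) gives the required bound.

**Step 2: a sign change.** For $x\in(-1,1)$, put $z=\Phi^{-1}((1+x)/2)$ and $Q(x)=z^2$. The density of $\Lambda$ is proportional to $e^{-\kappa Q(x)}$, where $\kappa=(1-2\rho^2)/(2\rho^2)$. Let $f$ be $(1+x)$ times this density, extended by zero. It is a probability density with mean $\omega$.

Put $\Delta(x)=f(\omega+x)-f(\omega-x)$, so that $\int_0^\infty x\Delta(x)\,dx=0$. By symmetry of $\Lambda$, inequality (7) is equivalent to
$$E\big[(1+\Lambda)\sinh(t(\Lambda-\omega))\big]=\int_0^\infty\sinh(tx)\Delta(x)\,dx\le0 .$$
It suffices to find $x_0$ such that $\Delta\ge0$ before $x_0$ and $\Delta\le0$ after it. Indeed, $\sinh(tx)/x$ is increasing. If $C_0$ is its value at $x_0$, then $(\sinh(tx)-C_0x)\Delta(x)\le0$ for all $x>0$.

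For $x\ge1-\omega$ we have $\Delta(x)\le0$. On $(0,1-\omega)$, $\Delta$ has the sign of
$$\ell(x)=\ln\frac{1+\omega+x}{1+\omega-x}-\kappa\big[Q(\omega+x)-Q(\omega-x)\big].$$
The function $Q$ is even and increases with $|x|$. So if $\kappa\le0$, then $\ell>0$ and we are done. If $\kappa>0$, note that $\ell(0)=0$ and
$$\ell'(x)=\frac{2(1+\omega)}{(1+\omega)^2-x^2}-\kappa V(x),\qquad V(x)=\int_{-\omega}^{\omega}Q''(x+s)\,ds .$$
Step 3 shows that $V(x)\big((1+\omega)^2-x^2\big)$ is nondecreasing on $(0,1-\omega)$. Then $\ell'$, and hence $\ell$, changes sign at most once, from positive to negative.

**Step 3: the monotonicity.** We have $z'=1/(2\phi(z))$ and $z''=zz'^2$. Thus
$$\psi:=Q''=2(1+z^2)z'^2=\pi(1+Q)e^{Q}.$$
Moreover $Q''(1+Q)-Q'^2=2z'^2(1+z^4)\ge0$, so $\ln(1+Q)$ is convex. It follows that $(\ln\psi)''\ge\psi$, that is, $\psi''\ge\psi'^2/\psi+\psi^2$.

Integrate this over $[x-\omega,x+\omega]$ and apply Cauchy–Schwarz to each term. This gives $V''\ge V'^2/V+V^2/(2\omega)$. Since $\psi$ is convex,
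$$(\ln V)''\ge\frac V{2\omega}\ge\psi=Q''.$$
Both $V$ and $Q$ are even, so $(\ln V)'\ge Q'$ on $(0,1-\omega)$. It is now enough to prove
$$Q'(x)=\frac z{\phi(z)}\ge\frac{2x}{1-x^2}\qquad(0<x<1),\tag{8}$$
because the right side exceeds $2x/((1+\omega)^2-x^2)$.

If $z^2\ge x$, the Mills bound $1-x=2\bar\Phi(z)\ge2z\phi(z)/(1+z^2)$ gives
$$(1-x^2)Q'(x)\ge\frac{2z^2(1+x)}{1+z^2}\ge2x.$$
If $z^2<x$, then $z\ge\sqrt{\pi/2}\,x$ forces $x<2/\pi$, so $x^2<0.41$. In this case
$$(1-x^2)Q'(x)\ge\pi x(1+x^2/2)(1-x^2)\ge0.71\pi x>2x .$$
This proves (8) and the theorem. □

## Appendix B. Proof of Lemma 1

Suppose $\lambda>0$. Given $G$, the code $s_I$ is a function of $\xi_I$. Nelson's inequality for the $t$-correlated pair $(\xi_I,\zeta)$ gives the claim, with $\Omega$ the whole space.

Suppose $\lambda=0$. Put $\bar x=G\xi_I/\sqrt D$, $\bar y=G\zeta/\sqrt D$ and $\Sigma=GG^{\mathsf T}/D$. Given $G$, the pair $(\bar x,\bar y)$ is Gaussian with covariance $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)\otimes\Sigma$. Its relative entropy from the law with $\Sigma=I_k$ is $\mathrm{tr}(\Sigma-I_k)-\ln\det\Sigma$. This tends to zero in probability, because
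$$E\|\Sigma-I_k\|_F^2=k(k+1)/D\to0.$$
Let $P_G$ and $P_0$ be the laws of $(s_I,\bar y)$ in the two cases. By Pinsker's inequality, their total variation distance $d_G$ tends to zero in probability.

Let $\Omega$ be the event that, at the point $(s_I,\bar y)$, the density of $P_G$ is at most twice that of $P_0$, and each marginal density of $P_0$ is at most twice that of $P_G$. Then $\Pr(\Omega^c\mid G)\le2d_G+d_G+d_G$, so $\Pr(\Omega)\to1$.

First let $B$ depend only on $\bar y$. Restrict $A$ and $B$ to the points where the marginal conditions hold, and apply Theorem 1 under $P_0$. The three changes of density cost a factor of at most $2\cdot2^{1/p}\cdot2^{1/p'}\le8$.

For general $B$, condition on the component of $\zeta$ in $\ker G$, which is independent of $(s_I,\bar y)$. Then average, using the concavity of $b\mapsto b^{1/p'}$. If $B$ depends only on $\mathrm{sgn}(y)$, use Bonami's inequality in place of Theorem 1. □

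## Appendix C. Proof of Theorem 2

Fix an admissible instance and take $r$ from Lemma 1. Let $a_l=\Pr(s_I\in A_l)$ and $b_l=\Pr(\zeta\in B_l)$, conditionally on $G$ and on the sets. Under this conditioning, the other $N-1$ codes are independent of $\zeta$. The cost bounds therefore give
$$E\sum_l a_l\le N^{\sigma+o(1)},\qquad E\sum_l b_l\le N^{\alpha+o(1)},\qquad E\sum_l a_lb_l\le N^{\alpha-1+o(1)}.$$
For $h>0$, take $p=1+r^2/h$ and $p'=1+h$. Write $\gamma=1/p$ and $\gamma'=1/p'$, and note that $\gamma+\gamma'>1$. By Lemma 1 and Hölder's inequality,
$$\tfrac12-o(1)\le8E\sum_l a_l^{\gamma}b_l^{\gamma'}\le8\Big(E\sum_l a_l\Big)^{1-\gamma'}\Big(E\sum_l b_l\Big)^{1-\gamma}\Big(E\sum_l a_lb_l\Big)^{\gamma+\gamma'-1}.$$
Comparing exponents gives $\sigma(1-\gamma')+\alpha\gamma'\ge\gamma+\gamma'-1$. This rearranges to
$$(\alpha+\sigma h)(1+r^2/h)\ge1-r^2 .$$
The infimum of the left side over $h$ is $(\sqrt\alpha+r\sqrt\sigma)^2$, which proves (1) for this $r$.

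Instances with $\lambda=0$ and $t\downarrow\rho$ now give (1) for $r_{sf}(\rho)$, and for $r_{ss}(\rho)$ in the sign-sign case. Every $t>r_{ff}$ is admissible with some $\lambda\in(0,\rho_0)$, which gives (1) for $r_{ff}$. □

## Appendix D. Proof of Theorem 3

Let the table have $M$ cells of $w$ bits. As in Appendix C, admissible instances have $r$ arbitrarily close to $r_*$. Choose one, and $\delta\in(0,1/2)$, such that $M\le N^{(1-2\delta)/r^2}$. Condition on $G$ and on the algorithm's randomness.

Let $B_l$ be the set of $\zeta$ that probe cell $l$, and put $b_l=\Pr(\zeta\in B_l)$. We ignore cells with $b_l=0$. Define
$$\Gamma_l=N^{1-\delta}b_l,\qquad A_l=\{s:\Pr(\zeta\in B_l\mid s_I=s)>\Gamma_l\}.$$
Markov's inequality gives $\Pr(s_I\in A_l)\le N^{\delta-1}$. By Lemma 1 and $\sum_l b_l=1$,
$$\sum_l\Pr(s_I\in A_l,\ \zeta\in B_l,\ \Omega)\le8N^{-(1-\delta)/p}M^{1-1/p'}.$$
Since $1-1/p'=r^2/(p-1+r^2)$, this tends to zero for a large enough constant $p$.

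It remains to bound correct answers with $\zeta\in B_l$ and $s_I\notin A_l$. For each possible content $\chi\in\{0,1\}^w$ of cell $l$, put
$$X_i^\chi=1_{s_i\notin A_l}\,\Pr\big(\zeta\in B_l\text{ and the output on }(\zeta,\chi)\text{ is }i\ \big|\ I=i,\ s_i\big).$$
These variables are independent over $i$ and lie in $[0,\Gamma_l]$. The law of $\zeta$ given $I=i$ does not depend on $i$, so $\sum_iEX_i^\chi\le b_l\le\Gamma_l$.

Using $e^x\le1+2x$ on $[0,1]$, we get $E\exp(\sum_iX_i^\chi/\Gamma_l)\le e^2$. Summing over $\chi$ and applying Jensen's inequality,
$$E\max_\chi\sum_iX_i^\chi\le(w+2)\Gamma_l .$$
The actual content is a function of $s_1,\dots,s_N$. Given these codes and $I=i$, the law of $\zeta$ depends only on $s_i$. The remaining success probability is therefore at most
$$\frac1N\sum_l(w+2)\Gamma_l=(w+2)N^{-\delta}\to0. \qquad\square$$

## Appendix E. Proof of Lemma 2

Put $\delta=1/m$ and start with $P'=P$. While $P'$ is nonempty, let $o$ be the point of least norm in its convex hull. Then $\langle\tilde u_i-o,o\rangle\ge0$ for all $i\in P'$. For $z\in\{o\}\cup\{\pm\tilde u_i:i\in P'\}$, define
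$$Q_z=\{i\in P':\langle\tilde u_i-o,z\rangle\ge\delta\}.$$
Since $\|z\|\le1$, every $w$ in the convex hull of $Q_z$ satisfies
$$\|w\|^2\ge\|o\|^2+\|w-o\|^2\ge h(P)+\delta^2 .$$
So each nonempty $Q_z$ qualifies as a cluster.

If some $Q_z$ has at least $\delta|P'|$ elements, remove it and repeat. This happens at most $m\ln N+1$ times. Otherwise remove $Q_o$, if it is nonempty, and stop with $R=P'\setminus Q_o$ and $\lambda=\|o\|^2$. Note that $|R|\ge|P'|/2$.

Fix $i\in R$. Then $0\le\langle\tilde u_i,o\rangle-\lambda<\delta$. The sets $Q_{\pm\tilde u_i}$ together contain at most $4\delta|R|$ indices, and every other $i'\in R$ has $|\langle\tilde u_i,\tilde u_{i'}\rangle-\lambda|\le2\delta$. The mean square is thus at most $4\delta^2+4\cdot4\delta\le20\delta$. □

## Appendix F. Proof of Lemma 3

Part (a) holds by construction. Suppose (b) or (c) fails for arbitrarily large $m$, and take a counterexample for each such $m$. The values of $N$, $D$ and $k$ may vary along the sequence. For (b), let $i_*$ be any element of $R$. Write $u_*=u_{i_*}$ and $s_*=s_{i_*}$.

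Let $w,w'$ be the true vectors at two independent uniform indices in $R$. Put $\bar w=Ew$, $\mu=\langle\bar w,v\rangle$ and $\gamma=\langle u_*,v\rangle$. Pass to a subsequence on which the same part fails, the same type of filter is used, and $\lambda,\mu,\gamma$ converge. We use these letters for the limits too.

**Step 1: the limiting geometry.** Flatness and $\mathcal E$ give $\langle w,w'\rangle\to\lambda$ and $\langle w,u_*\rangle\to\lambda$ in $L^2$. In particular, $\|\bar w\|^2\to\lambda$ and $\langle\bar w,u_*\rangle\to\lambda$. Centering a function of $(w,w')$ in each variable does not increase its $L^2$ norm, so
$$\big(\mathrm{Var}\langle w,v\rangle\big)^2\le\|\mathrm{Cov}(w)\|_F^2=E\langle w-\bar w,w'-\bar w\rangle^2\le E(\langle w,w'\rangle-\lambda)^2\to0 .$$
Thus $\langle w,v\rangle\to\mu$ in $L^2$.

The true mean of the representatives differs from $\bar w$ by a combination of data vectors whose coefficients have $\ell_1$ norm at most $2$. The squared norm of this difference is therefore at most $1/m+8\eta$. Hence $\hat\mu\to\mu$.

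Below we use the fact that a bivariate normal upper orthant probability increases with the correlation (Slepian, 1962).

**Step 2: Gaussian filters.** The query passes with probability $\bar\Phi(\beta\tau)<p_q$, so (b) holds.

For (c), the functions $\Lambda_\rho$ and $\Lambda_\rho^2$ have bounded variation. Integrating the frequencies in $\mathcal E$ and using (2),
$$\tfrac1k\langle s_*,\Lambda_\rho(y)\rangle\to\tfrac2\pi\sin^{-1}(\rho\gamma)\ge r_{sf}^2,\qquad\tfrac1k\|\Lambda_\rho(y)\|^2\to r_{sf}^2 .$$
So the limiting cosine between $s_*$ and $\Lambda_\rho(y)$ is at least $r_{sf}\ge r$. Before oversized sets are discarded, the event in (c) has probability at least $2p_1-o(1)$.

On $\mathcal E$ we also have $\langle s_i,s_{i'}\rangle/k=\frac2\pi\sin^{-1}\langle u_i,u_{i'}\rangle+O(1/m)$. The average absolute value of this quantity over $R\times R$ is at most $\lambda_0+o(1)$. By the Hermite expansion, threshold indicators of two standard normals with correlation $t$ have covariance at most $|t|$. Thus $|A|/|R|$ has mean $p_d/2$ and variance at most $\lambda_0+o(1)$.

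By Chebyshev's inequality, $A$ is discarded with probability at most $4\lambda_0/p_d^2+o(1)=p_1/2+o(1)$. So (c) holds for large $m$, a contradiction.

**Step 3: rare-sign filters.** Now $a\ge\sqrt{\lambda_0}>0$. In the limit $|\mu|\le a$ and $a'=\mu/a$. The components of $u_*$ and $v$ along $\bar w$ tend to $a$ and $a'$. Hence
$$\gamma=aa'+bb't\qquad\text{for some }t\in[-1,1].$$
Under the hypotheses of (c), we have $\gamma\ge\rho$ and $aa'=\mu\le\rho_0$. Since $bb'\le1-aa'$, it follows that
$$bb'\ge\rho-\rho_0,\qquad t\ge\frac{\rho-\mu}{1-\mu}\ge r_{ff}\ge r.\tag{9}$$
For (b), if the limit of $bb'$ is zero, the first condition in (5) eventually fails and (b) holds. So in either case we may assume $b,b'>0$.

Let $J$ be uniform on $\{1,\dots,k\}$. Let $W,Z_1,Z_2$ be standard normals, where $(Z_1,Z_2)$ has correlation $t$ and is independent of $W$. We claim that
$$(f_J,\ s_{*J},\ y_J)\ \Longrightarrow\ \big(\Phi(aW/b),\ \mathrm{sgn}(aW+bZ_1),\ a'W+b'Z_2\big).\tag{10}$$

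Fix $l\ge0$ and $x\in\mathbb R$. The quantity $E_J[f_J^{\,l}\,1_{s_{*J}=1}\,1_{y_J\le x}]$ is an average, over $l$-tuples from $R$, of frequencies controlled by $\mathcal E$. For $m>l$ it is therefore within $1/m$ of
$$\Pr\big(\langle g,w_1\rangle>0,\dots,\langle g,w_l\rangle>0,\ \langle g,u_*\rangle>0,\ \langle g,v\rangle\le x\big),$$
where $g$ is a fresh Gaussian vector and $w_1,\dots,w_l$ are iid copies of $w$.

By Step 1, the Gram matrix of $(w_1,\dots,w_l,u_*,v)$ converges in probability to the covariance matrix of
$$\big(aW+bZ^{(1)},\dots,aW+bZ^{(l)},\ aW+bZ_1,\ a'W+b'Z_2\big),$$
where the $Z^{(i)}$ are further independent standard normals. Gaussian orthant probabilities are continuous in the covariance when the variances equal $1$. The quantity above thus converges to
$$E\big[\Phi(aW/b)^l\,1_{aW+bZ_1>0}\,1_{a'W+b'Z_2\le x}\big].$$
The same argument applies with the factor involving $s_*$ omitted. The laws in (10) are tight, and these mixed moments determine the limit because $f_J\in[0,1]$. This proves (10).

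In the limit, $J$ is rare exactly when $\tau\le-aW/b\le\tau+1$. This event has positive probability and is independent of $(Z_1,Z_2)$. The second condition in (5) becomes $Z_2\ge\beta\tau$. The boundaries of these events have probability zero, and the coefficients in (5) converge, so the conditional probabilities given a rare $J$ converge too.

The query therefore passes with probability at most $\bar\Phi(\beta\tau)+o(1)<p_q$, which gives (b). For (c), the first condition in (5) eventually holds, by (9). When $J$ is rare, $Z_1>\tau+1$ implies $aW+bZ_1>0$. Since $t\ge r$, the limiting probability in (c) is at least
$$\Pr(Z_1>\tau+1,\ Z_2\ge\beta\tau)\ge2p_1 .$$
This is again a contradiction. □

## Appendix G. Proof of Theorem 4

**Constants.** We have $p_d\le e^{-\tau^2/2}$ and $p_q\le e^{-\beta^2\tau^2/2}$. Integrating the normal density over $[\tau+1,\tau+2]\times[\beta\tau,\beta\tau+1]$ and using (4) gives
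$$p_1\ge\exp\big(-(1+\sigma)\tau^2/2-O(\tau)\big).$$
Also $p_1\le\min\{p_d,p_q\}$. By (4) again, we can fix $\tau$ so that
$$1\le Tp_d\le e^{(\sigma+\epsilon/2)\tau^2/2},\qquad1\le Tp_q\le e^{(\alpha+\epsilon/2)\tau^2/2}.$$
Then fix $m$ as in Lemma 3.

**Depth.** By Lemma 3(a), a path from the root has at most $H=2\tau^{-2}\ln N$ filter edges. It has at most $K=m^2$ cluster edges, since each raises $h$ by at least $1/m^2$ and no edge lowers it. Call the sequence of edge types on the path to a node its *pattern*. There are at most $(K+1)(H+1)^{K+1}=(\log N)^{O(1)}$ patterns.

**Space.** The cluster children of a node with set $P$ have total size at most $|P|$. Its filter children have total size at most $Tp_d|P|$. So the sets at the nodes with any one pattern have total size at most
$$N(Tp_d)^H\le N^{1+\sigma+\epsilon/2}.$$
Every node is nonempty and stores $O(\log N)$ words, and the codes are stored once. The space bound follows.

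**Time.** Fix $G$ satisfying $\mathcal E$. From a visited node, the query enters at most $m\ln N+2$ cluster children. By Lemma 3(b), it enters at most $Tp_q$ filter children in expectation. The expected number of visited nodes with any one pattern is therefore at most
$$(m\ln N+2)^K(Tp_q)^H\le(\log N)^{O(1)}N^{\alpha+\epsilon/2}.$$
Each visit costs $O(\log N)$, so the expected time is $O(N^{\alpha+\epsilon})$.

**Correctness.** On $\mathcal E$, every returned point has similarity at least $\rho_0$. Let $\langle u_{i_*},v\rangle\ge\rho$. We claim that a search started at a node containing $i_*$ returns a point with probability at least $1/2$, over the randomness in its subtree. We use downward induction on the depth, which is at most $H+K$.

If $i_*$ lies in a cluster, the query either returns a point or enters that child, and the claim follows. Otherwise $i_*$ lies in the flat remainder. If no representative is returned, then $\hat\mu\le\rho_0+\eta$. By Lemma 3(c) and induction, each of the $T$ filters independently leads to an answer with probability at least $p_1/2$. Since $1-(1-p_1/2)^T\ge1-e^{-1}>1/2$, the claim follows.

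Finally, stop a search after four times the bound on its expected time. It still succeeds with probability at least $1/4$. With twelve independent trees on the same codes, the total failure probability is at most $(3/4)^{12}+2(N+1)^{-m}<0.1$ for $N\ge2$. □

## References

- T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. *FOCS*, 2020.
- A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.
- A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.
- A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.
- W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102, 1975.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.
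- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.
- T. Christiani and R. Pagh. Set similarity search beyond MinHash. *STOC*, 2017.
- W. Dong, M. Charikar, and K. Li. Asymmetric distance estimation with sketches for similarity search in high-dimensional spaces. *SIGIR*, 2008.
- M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Transactions on Information Theory*, 56, 2010.
- J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. *SIGMOD*, 2024.
- P. Li. Sign-full random projections. arXiv:1805.00533, 2018.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.
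- C. Nair and Y. N. Wang. Evaluating hypercontractivity parameters using information measures. *ISIT*, 2016.
- E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.
- R. Panigrahy. Entropy based nearest neighbor search in high dimensions. *SODA*, 2006.
- R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 1962.
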